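\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,geometry,parskip}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\square$}

\begin{document}

\title{No refuge in asymmetry: on the non-existence of pure equilibria in discrete all-pay auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study all-pay auctions in which independent private values and bids lie in $\{0,1,\dots,x\}$, and ties are either broken fairly or lost by everyone. Rasooly and Gavidia-Calderon showed that uniform values admit no \emph{symmetric} pure equilibrium once $x\ge 10$. We prove that there is then no pure equilibrium of any kind, whatever the number of bidders. The threshold is sharp when ties are lost, and the sharp threshold with fair ties is $x\ge 9$. We then drop uniformity. Give each bidder any continuous, strictly positive density of bounded variation on $[0,1]$. On every sufficiently fine grid, every pure strategy profile leaves some type able to gain a fixed fraction of a bid increment. If the bidders share a density, neither this fraction nor the required fineness depends on their number.

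\medskip
\noindent\textsc{Keywords:} All-Pay Auction, Discreteness, Pure Strategies, Asymmetric Equilibrium

\noindent\textsc{JEL Codes:} C62, C72, D44
\end{abstract}

\section{Introduction}

The textbook solution of the all-pay auction assigns one bid to each value. It is derived for a continuum of values and bids, although money comes in indivisible units. One might hope that a small enough unit would leave a pure equilibrium in place, provided that different bidders may round their bids in different ways. Is this hope justified?

The closest work on the question is \citet{RG}. They put values and bids on a common grid $\{0,1,\dots,x\}$ and take values to be uniform. Their Proposition 4 says that if $x\ge10$, the all-pay auction has no symmetric pure equilibrium, for any number of bidders and under either of two tie-breaking rules. Symmetry is a real restriction: they also exhibit first-price auctions whose pure equilibria are all asymmetric. For asymmetric equilibria of the all-pay auction, their evidence is computational. It covers two or three bidders and at most nine values, and finds equilibria in some cases but not in others. They conjecture that non-existence remains common on larger grids.

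As far as we know, this has remained open. \citet{R} proves that the discrete all-pay auction in which ties are lost has a unique symmetric equilibrium when mixing is allowed, and \citet{DJ} characterise the equilibria of the discrete two-bidder game with complete information. There is also a literature on discrete first-price auctions with private values, which gives particular instances without exact or approximate pure equilibria and studies the complexity of deciding existence \citep{EMS,F24,F26}.\footnote{Discrete bids alone cause no difficulty. With atomless values and finitely many bids, pure equilibria exist under a single-crossing condition \citep{A}.}

In this paper, we settle the question for the all-pay auction. We first show that the word `symmetric' can be deleted from the result of \citet{RG}, with no change in its hypothesis. The hypothesis is then best possible: when ties are lost, four bidders have an asymmetric pure equilibrium at $x=9$. With fair ties, non-existence begins one step earlier.

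We next show that the uniform distribution is not to blame. Suppose that each bidder's value is a discretised draw from a continuous, strictly positive density of bounded variation on $[0,1]$. The densities may differ across bidders. Then no sufficiently fine grid supports a pure equilibrium, even if bidders ignore gains below some fixed fraction of a bid increment. For a common density, a single threshold works for all numbers of bidders.

Finally, we identify two limits to these results. For a fixed set of bidders, the order of the unavoidable gain, one bid increment, is exact. And if the bidders' densities may differ and their number may grow with the grid, pure equilibria can reappear.

Section \ref{s:model} sets out the model. Section \ref{s:unif} deals with uniform values and Section \ref{s:gen} with general distributions. Section \ref{s:conc} concludes. Tables and proofs are in the appendices.

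\section{The model}\label{s:model}

We use the model of \citet{RG}, measuring money in bid increments. There are $n\ge2$ risk-neutral bidders. Bidder $i$ privately observes a value (or \emph{type}) in $\mathbb X=\{0,1,\dots,x\}$, drawn independently with probabilities $P_i(v)>0$. We write $S=x+1$. A pure strategy is a map $\beta_i\colon\mathbb X\to\mathbb X$.

Everyone pays their bid, and a unique highest bidder wins the object. If several bids are highest, then nobody wins in the \emph{model without ties}, while one of the highest bidders is chosen uniformly at random in the \emph{model with ties}. Given the rivals' strategies, let $W_i(b)$ be the probability that $i$ wins with a bid of $b$. Type $v$ then earns
\[
vW_i(b)-b .
\]
A profile $(\beta_1,\dots,\beta_n)$ is a \emph{pure $\eta$-equilibrium} if no type of any bidder can gain more than $\eta$ by changing its bid. It is a \emph{pure equilibrium} if this holds with $\eta=0$. We require neither symmetry nor undominated strategies. Since bids above $x$ would earn less than a bid of zero, we may allow them as deviations.

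We say that a bidder \emph{uses} a bid if one of her types submits it, and denote by $B$ the highest bid that anyone uses. We need the following version of the usual monotonicity property (compare Lemma 9 of \citealp{RG}).

\begin{lemma}[Monotonicity]\label{l:mono}
In a pure $\eta$-equilibrium with $\eta<1$, if $v<v'$ and $\beta_i(v)>\beta_i(v')$, then $v'-v\le 2\eta x/(1-\eta)$. In particular, pure equilibrium strategies are weakly increasing.
\end{lemma}

\section{Uniform values}\label{s:unif}

Suppose that $P_i(v)=1/S$ for all $i$ and $v$. Overtaking a single rival type is then worth less than one bid increment. A positive bid must therefore have several rival types close beneath it.

\begin{lemma}[Crowding]\label{l:crowd}
Suppose that values are uniform and that $i$ uses $b\ge1$ in a pure equilibrium. Without ties, for each $1\le r\le b$, at least $r+1$ types of her rivals bid in $\{b-r,\dots,b-1\}$. With ties, at least three types of her rivals bid in $\{b-1,b\}$.
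\end{lemma}

This leads to our first main result.

\begin{proposition}\label{p:unif}
Let values be uniform.
\begin{enumerate}
\item[(a)] In the model with ties, if $x\ge9$, there is no pure equilibrium for any $n\ge2$.
\item[(b)] In the model without ties, if $x\ge10$, there is no pure equilibrium for any $n\ge2$.
\item[(c)] Neither threshold can be lowered. There is a pure equilibrium with ties when $(x,n)=(8,2)$, and without ties when $(x,n)=(9,4)$.
\end{enumerate}
\end{proposition}

Like \citet{RG}, we start from the highest bids. Lemma \ref{l:crowd} forces rival types to crowd together there. But near the top, each rival type is worth \emph{almost} a full increment, so a bidder just below the crowd would like to jump over it. In a symmetric profile it is enough to inspect the last three types. Here we must also track who makes each bid, and allow for bidders whose highest type bids well below $B$. For $x\ge12$, a contradiction appears among the four highest bids. The smaller grids need a longer descent.

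The second example in part (c) shows why such care is needed. In it, the highest types of four identical bidders submit $7$, $6$, $5$ and $4$ (see Table \ref{t:ex}).\footnote{Existence at $(x,n)=(8,2)$ was already reported in the computations of \citet{RG}.}

\section{General distributions}\label{s:gen}

Call a density $f$ on $[0,1]$ \emph{admissible} if it is continuous, strictly positive and of bounded variation. Every positive, continuously differentiable density qualifies, including the truncated normal and exponential. We say that $P_i$ is an \emph{$\eta$-discretisation} of $f$ if
\[
S\ge1/\eta\qquad\text{and}\qquad |S P_i(v)-f(v/S)|\le\eta\quad\text{for all }v\in\mathbb X .
\]
For example, if $V$ has density $f$, then the law of $\lfloor SV\rfloor$ is an $\eta$-discretisation for all large $S$.

\begin{proposition}\label{p:het}
For any $n\ge2$ and admissible densities $f_1,\dots,f_n$, there is an $\eta>0$ with the following property. If each $P_i$ is an $\eta$-discretisation of $f_i$, then there is no pure $\eta$-equilibrium under either tie-breaking rule.
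\end{proposition}

The obstacle is now arithmetical. For a rough picture, take two bidders with a common density $f$ in the model without ties. Consider a type near $zS$ that is almost indifferent between two nearby bids. The higher bid costs a whole number of extra increments. It overtakes a whole number of rival types, each worth about $zf(z)$ increments. So $zf(z)$ should be rational for every $z$, which is impossible for a continuous function that vanishes only at zero.

The proof must also handle bidders who take turns in irregular ways, or who stay out of a range of bids entirely. We show that, around every interior point of the limiting range of bids, some group of bidders must be able to pass through their types at rational rates. This turns out to imply that the highest bid has an atom at zero in the limit, which some bidder would want to outbid.

With a common density, we recover the uniformity in $n$ of Proposition \ref{p:unif}.

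\begin{proposition}\label{p:iid}
For any admissible density $f$, there is an $\eta>0$ with the following property. For every $n\ge2$, if each $P_i$ is an $\eta$-discretisation of $f$, then there is no pure $\eta$-equilibrium under either tie-breaking rule.
\end{proposition}

Our last result describes two ways in which these conclusions cannot be strengthened.

\begin{proposition}\label{p:lim}
\begin{enumerate}
\item[(a)] For any value distributions and either tie-breaking rule, there is a pure $\eta$-equilibrium with $\eta=(n-1)\,x\max_{i,v}P_i(v)$.
\item[(b)] For every $x\ge3$, there are an $n$ and independent $V_1,\dots,V_n$, with affine densities on $[0,1]$ lying between $1/2$ and $3/2$, such that the auction without ties and with values $\lfloor SV_i\rfloor$ has a pure equilibrium.
\end{enumerate}
\end{proposition}

In the setting of Proposition \ref{p:het}, the bound in (a) stays bounded as the grid is refined. If the range of values is rescaled to $[0,1]$, the smallest incentive to deviate that a pure profile can achieve is therefore of order exactly $1/S$. Part (b) shows that the common density in Proposition \ref{p:iid} cannot be replaced by common bounds on the densities and their slopes.

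\section{Concluding remarks}\label{s:conc}

For admissible densities and fine grids, every equilibrium of the all-pay auction involves randomisation. With uniform values, this is already so with eleven possible values, whatever the number of bidders. An experimenter who uses such a design cannot appeal to asymmetry to obtain a deterministic equilibrium prediction. This does not imply that the mixed equilibria are far from the continuous solution.

Our results concern a common grid for values and bids, with values starting at zero. Propositions \ref{p:het} and \ref{p:iid} are proved by compactness and give no numerical value for $\eta$. Explicit bounds for the non-uniform distributions used in applications would be a useful next step.

\clearpage
\appendix
\section{Tables}

\begin{table}[h!]
\centering\footnotesize
\caption{A pure equilibrium without ties for $x=9$ and $n=4$}\label{t:ex}
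\smallskip
\begin{tabular}{|c|c|ccccccccc|}
\hline
$i$ & $\beta_i(0),\dots,\beta_i(9)$ & \multicolumn{9}{c|}{$W_i(0),\dots,W_i(8)$}\\ \hline
1 & $0,0,0,0,0,1,1,3,3,7$ & 0&.216&.336&.512&.512&.640&.800&1&1\\
2 & $0,0,0,0,0,0,2,2,6,6$ & 0&.180&.392&.448&.576&.720&.900&.900&1\\
3 & $0,0,0,0,0,0,1,2,5,5$ & 0&.180&.336&.448&.576&.720&.720&.900&1\\
4 & $0,0,0,0,0,0,1,1,4,4$ & 0&.180&.294&.448&.576&.576&.720&.900&1\\ \hline
\end{tabular}
\end{table}

\begin{table}[h!]
\centering\scriptsize\setlength{\tabcolsep}{4pt}
\caption{The states in Step 4 of the proof of Proposition \ref{p:unif}(b)}\label{t:states}
\smallskip
\begin{tabular}{|rclc|cccc|l|}
\hline
Row&$S$&State&$H$&Bidder 1&Users of level 1&Bidder $\ell$&Bidder 5&Next rows\\ \hline
1&12&$(11_0,10_1,10_2)$&7.639&--&$[.909,.939]$&$[.854,.870]$&&none\\
2&12&$(11_0,11_1,11_1,10_2)$&7.703&$[.999,1]$&$[.914,.941]$&$[.855,.871]$&&3, 4\\
3&12&$(9_3,11_1,11_1,10_2)$&6.302&$[.821,.842]$&$[.943,.991]$&$[.869,.905]$&&none\\
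4&12&$(8_3,11_1,11_1,10_2)$&5.602&$[.795,.822]$&--&$[.978,1]$&&none\\ \hline
5&11&$(10_0,9_1,9_2)$&6.694&$[.995,1]$&$[.886,.924]$&$[.831,.851]$&&6, 7\\
6&11&$(8_3,9_1,9_2)$&5.355&$[.786,.814]$&$[.897,.968]$&$[.829,.877]$&&none\\
7&11&$(7_3,9_1,9_2)$&4.686&$[.751,.787]$&--&$[.948,1]$&&8\\
8&11&$(7_3,9_1,7_4)$&3.645&$[.645,.737]$&--&$[.679,.726]$&&none\\ \hline
9&11&$(10_0,10_1,10_1,9_2)$&6.762&$[.985,1]$&$[.893,.927]$&$[.833,.853]$&$[.990,1]$&10, 11, 13, 14\\
10&11&$(8_3,10_1,10_1,9_2)$&5.409&$[.788,.816]$&$[.911,.974]$&$[.834,.881]$&&none\\
11&11&$(7_3,10_1,10_1,9_2)$&4.733&$[.753,.789]$&--&$[.953,1]$&&12\\
12&11&$(7_3,10_1,10_1,7_4)$&3.681&$[.651,.743]$&--&$[.683,.729]$&&none\\
13&11&$(10_0,9_3,9_3,9_2)$&5.477&--&$[.794,.818]$&$[.823,.870]$&&none\\
14&11&$(10_0,10_1,10_1,9_2,9_3)$&5.532&--&$[.891,.952]$&$[.815,.861]$&$[.796,.820]$&15\\
15&11&$(10_0,9_4,9_4,9_2,9_3)$&4.481&$[.991,1]$&$[.748,.777]$&$[.755,.840]$&$[.732,.789]$&Step 5\\ \hline
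\end{tabular}

\smallskip
\parbox{0.95\textwidth}{\footnotesize\emph{Notes}: The state after level $k$ lists $c_i^k$ for the bidders who have appeared so far. Each subscript is the last level that the bidder used, and $H=H_k$. An interval contains every ratio $\rho_i\le1$ that (\ref{e:T3}) or (\ref{e:T4}) allows if the bidder uses level $k+1$. Endpoints are rounded outwards, and a dash means that no ratio is allowed. Inequality (\ref{e:T4}) excludes newcomers in every row except row 9, where the newcomer is called bidder 5.}
\end{table}

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{l:mono}]
Let $g=\beta_i(v)-\beta_i(v')\ge1$, and let $\Delta$ be the corresponding difference in winning probabilities. Then $v\Delta\ge g-\eta$ and $v'\Delta\le g+\eta$. Hence $\Delta\ge(1-\eta)/x$ and $(v'-v)\Delta\le2\eta$.
\end{proof}

\textbf{Notation for uniform values.} Put $p=1/S$ and $q=1-p$, so that $(x-a)p=1-(a+1)p$. \emph{Level $k$} is the bid $B-k$, and $W_i^k=W_i(B-k)$. A bidder \emph{faces} $m$ types at a set of levels if her rivals have $m$ types there in total. She is a \emph{newcomer} at level $k$ if she uses it but none of the levels $0,\dots,k-1$. By monotonicity, her type $x$ then bids at level $k$. Since type $0$ bids $0$, any level $k\le B$ that some bidder does not use is a positive bid.

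The \emph{benefit} of a higher bid is the increase in $vW_i$. In equilibrium it cannot exceed the increase in the bid. Whenever we bound a benefit below by a polynomial in $p$, that polynomial is decreasing on the relevant range, so it suffices to check the largest $p$.

Suppose that rival $j$ has $e_j$ types above a given bid and $d_j$ types at it. Then $i$ wins with that bid with probability
\begin{equation}\label{e:W}
\prod_{j\ne i}(1-pe_j-pd_j)\ \ \text{without ties},\qquad
\int_0^1\prod_{j\ne i}(1-pe_j-\tau pd_j)\,d\tau\ \ \text{with ties}.
\end{equation}
The second formula comes from breaking ties with independent uniform draws.

\begin{proof}[Proof of Lemma \ref{l:crowd}]
Let $m$ be the number of rival types in question. The difference between two products of numbers in $[0,1]$ is at most the sum of the absolute differences between their factors. So (\ref{e:W}) gives $W_i(b)-W_i(b-r)\le mp$ without ties and $W_i(b)-W_i(b-1)\le mp/2$ with ties. As $xp<1$, the lower bid would be strictly better unless $m>r$ in the first case and $m>2$ in the second.
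\end{proof}

\begin{proof}[Proof of Proposition \ref{p:unif}(a)]
Suppose that $p\le1/10$ and that there is a pure equilibrium. Let $s_D=\int_0^1(1-\tau p)^Dd\tau$. This decreases in $D$, and
\[
s_1=1-\tfrac p2,\qquad s_2=1-p+\tfrac{p^2}3,\qquad s_3=1-\tfrac{3p}2+p^2-\tfrac{p^3}4 .
\]
By (\ref{e:W}), a bidder who faces $E$ types above her bid and $D$ at it wins with probability at most $q^Es_D$. If $E=0$, she wins with probability at least $1-Dp/2$.

\emph{Step 1: two bounds.}

(i) \emph{A user of level $0$ faces at most two types there.} Otherwise, the benefit to her type $x$ of bidding $B+1$ is at least $x(1-s_3)=q(\frac32-p+\frac{p^2}4)>1$. In particular $B\ge1$, and by Lemma \ref{l:crowd} each user of level $0$ has a rival who uses level $1$.

(ii) \emph{A user of level $1$ who has at most one type at level $0$ faces at most two types at levels $0$--$1$.} Her highest type at level $1$ is at least $x-1$. Suppose that she faces three or more types, $D$ of them at level $0$. If $D\ge3$, the benefit of bidding $B+1$ is at least
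\[
(x-1)(1-q^3)=(1-2p)(3-3p+p^2)>2.
\]
If $D\le2$, then $W_i^0-W_i^1\ge1-Dp/2-q^Ds_{3-D}\ge\frac32p-2p^2$. The benefit of bidding $B$ is then at least $(1-2p)(\frac32-2p)>1$.

By (ii) and Lemma \ref{l:crowd}, anyone who uses both levels has at least two types at level $0$.

\emph{Step 2: levels $0$ and $1$.} Suppose that every user of level $1$ also uses level $0$. By Step 1, there are then exactly two such bidders, each has exactly two types at level $0$, and nobody else uses either level. The benefit to type $x-2$ of moving from level $1$ to level $0$ is at least $\frac32(1-3p)>1$, a contradiction.

So some bidder, say 2, uses level $1$ but not level $0$. By (ii), her rivals have at most two types at levels $0$--$1$, and hence none of them uses both levels. Let bidder 1 use level $0$. If a rival $j$ of bidder 2 used level $1$, then bidders 1 and $j$ would have one type each at these levels. Lemma \ref{l:crowd}, applied to bidder 1, would give bidder 2 at least two types at level $1$, and $j$ would violate (ii). Thus bidder 2 is alone at level $1$. It follows that $B\ge2$ and that her rivals have at least three types at level $2$.

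Let $i\ne2$ use level $2$. Say that $i$ has $a$ types at level $0$ and faces $a'$ there, so that $a+a'\le2$. If bidder 2 has three or more types at level $1$, the benefit to type $x-a$ of $i$ of moving to level $0$ is at least
\[
(x-a)\cdot3p\,(1-a'p)\ge3(1-3p)>2 .
\]
So bidder 2 has at most two types at level $1$. Since bidder 1 faces at least three types at levels $0$--$1$, bidder 2 has exactly two, and level $0$ holds one type each of two bidders, say 1 and 3.

\emph{Step 3: level $2$.} For a newcomer at level $2$, the benefit of moving to level $0$ would be at least $x[q-q^2(1-2p)]=q^2(3-2p)>2$. So there is no newcomer, and we may assume that bidder 1 uses level $2$. If bidder 2 or 3 also did, we would have $W_1^2\le(1-2p)(1-\frac32p)$. As $W_1^0=1-\frac p2$, the benefit to bidder 1's type $x-1$ of moving to level $0$ would be at least $3q(1-2p)>2$. Hence bidder 1 is alone at level $2$, with at least three types. It follows that $B\ge3$ and that she faces at least three types at level $3$.

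\emph{Step 4: level $3$.} If bidder 3 used level $3$, the benefit to her type $x-1$ of moving to level $0$ would be at least
\[
(x-1)\left[1-\tfrac p2-(1-2p)(1-4p)\right]=(1-2p)\left(\tfrac{11}2-8p\right)>3 .
\]
For a newcomer, the benefit of bidding $B+1$ would be at least $x(1-q^7)=q+\dots+q^7>4$. So the types that bidder 1 faces at level $3$ all belong to bidder 2. Let $d$ be their number.

The benefit to bidder 2's type $x-2$ of moving to level $1$ is at least $3q(1-3p)$, which exceeds $2$ if $S\ge12$. Hence $S\in\{10,11\}$. Bidder 1's type $x-3$ weakly prefers level $2$ to level $3$, so $q(1-4p)d/2\ge1$, which gives $d\ge4$. Bidder 2's type $x-5$ therefore bids $B-3$. Its payoff is non-negative, so
\[
B-3\le(x-5)\,q(1-4p)<3 .
\]
Finally, bidder 3's type $x-1$ bids less than $B-3$, and so earns at most $(x-1)(1-4p)(1-6p)$. This is below $2$ if $S=10$ and below $3$ if $S=11$. But $B\le5$, so a bid of $6$ would earn it $x-7$, which equals $2$ and $3$ respectively. This is a contradiction.
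\end{proof}

For the model without ties, let $c_i^k$ be the number of types of $i$ that bid less than $B-k$, and put
\[
H_k=S\prod_j\frac{c_j^k}{S}=c_i^kW_i^k .
\]
Given a level $1\le k\le B$, write $\rho_i=W_i^k/W_i^{k-1}=\prod_{j\ne i}c_j^k/c_j^{k-1}$. Thus $\rho_i=1$ exactly when no rival of $i$ uses level $k$.

\begin{lemma}\label{l:tests}
In a pure equilibrium with uniform values and without ties, let $1\le k\le B$. Then
\begin{equation}\label{e:T1}
B-k\le H_k\le H_{k-1}-1 .
\end{equation}
Suppose that $m$ is the last of the levels $0,\dots,k-1$ that $i$ uses, and let $c=c_i^m$. If $i$ does not use level $k$, then
\begin{equation}\label{e:T2}
H_k\ge\frac{c-1}{c}H_m-(k-m)-1+p .
\end{equation}
If she does use level $k$ and $c\ge2$, then
\begin{equation}\label{e:T3}
H_m-\frac{c}{c-1}(k-m)\le\rho_iH_{k-1}\le H_m-(k-m).
\end{equation}
If instead $i$ is a newcomer at level $k$, then
\begin{equation}\label{e:T4}
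\rho_iH_{k-1}\ge H_0-kS/x .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{l:crowd}, every level from $0$ to $B$ is used. Put $U_k=H_k-(B-k)$. If $i$ uses level $k-1$, her lowest type there is $c_i^{k-1}$. It earns $U_{k-1}$, and would earn at least $U_k$ at level $k$. So $U_{k-1}\ge U_k\ge U_B=0$, which is (\ref{e:T1}).

For (\ref{e:T2}), type $c-1$ bids at some level $l>k$, and $c_i^{l-1}=c$. Since $H_{l-1}\ge1$ and $c\le S$, its payoff is at most
\[
(c-1)W_i^{l-1}-(B-l)=U_{l-1}+1-H_{l-1}/c\le U_k+1-p .
\]
At level $m$ it would earn $(c-1)H_m/c-(B-m)$, and (\ref{e:T2}) follows.

For (\ref{e:T3}), types $c$ and $c-1$ bid at levels $m$ and $k$ respectively. Hence
\[
(c-1)(W_i^m-W_i^k)\le k-m\le c\,(W_i^m-W_i^k),
\]
where $W_i^m=H_m/c$ and $W_i^k=\rho_iH_{k-1}/c$. In the same way, (\ref{e:T4}) restates $x(W_i^0-W_i^k)\le k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:unif}(b)]
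Suppose that $p\le1/11$ and that there is a pure equilibrium. Then $B\ge1$, as otherwise type $x$ would rather bid $1$. By (\ref{e:W}), each additional rival type at or above a bid multiplies its winning probability by at most $q$.

\emph{Step 1: levels $0$ and $1$.} Let bidder 1 use level $0$. She faces at most one type there, since $x(1-q^2)=q+q^2>1$. By Lemma \ref{l:crowd}, she faces at least two at level $1$. Let $i\ne1$ be any user of level $1$. Her highest type there is at least $x-1$, and $(x-1)(1-q^3)>2$. So $i$ faces at most two types at levels $0$--$1$. By Lemma \ref{l:crowd}, she therefore does not use level $0$.

If bidder 1 used level $1$, she would have exactly one type at each level, and $i$ would be her only rival there. The benefit to her type $x-1$ of moving to level $0$ would be at least $2(1-2p)>1$. So nobody uses both levels, $B\ge2$, and after relabelling we are in one of four cases.
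\begin{center}
\begin{tabular}{lll}
&Level $0$&Level $1$\\ \hline
(I)&one type of bidder 1&$d\ge2$ types of bidder 2\\
(II)&one type of bidder 1&one type each of bidders 2 and 3\\
(III)&two types of bidder 1&$d\ge2$ types of bidder 2\\
(IV)&one type each of bidders 1 and 3&$d\ge2$ types of bidder 2
\end{tabular}
\end{center}

\emph{Step 2: level $2$.} Suppose first that there is no newcomer at level $2$. Bidder 1 faces at least three types at levels $1$--$2$, by Lemma \ref{l:crowd}. If she used level $2$, the benefit to her highest type there of moving to level $0$ would be at least $3(1-3p)>2$ in cases (I) and (III). In cases (II) and (IV), it would be at least
\[
(x-1)\,q(1-q^3)=q(1-2p)(3-3p+p^2)>2 .
\]
The same applies to bidder 3 in case (IV). So only users of level $1$ use level $2$. By Lemma \ref{l:crowd}, we must be in case (II), with bidders 2 and 3 each having at least two types at level $2$. The benefit to bidder 2's type $x-1$ of moving to level $1$ is then at least $2q(1-2p)>1$, a contradiction.

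Hence there is a newcomer $\ell$ at level $2$. She faces at most three types at levels $0$--$2$, since $x(1-q^4)=q+\dots+q^4>3$. So she is alone at level $2$, $B\ge3$, and we are in case (I) with $d=2$ or in case (II). We number her 3 in case (I) and 4 in case (II). By Lemma \ref{l:crowd}, she has at least two types at level $2$. With three or more, we would have
\[
H_2\le q^3(S-3)<S-6+12p\le S-5+p ,
\]
contradicting (\ref{e:T2}) for bidder 1, for whom $m=0$ and $c=H_0=x$. So she has exactly two.

\emph{Step 3: $S\ge13$.} If bidder 1 or a newcomer used level $3$, the benefit to her highest type there of moving to level $0$ would be at least
\[
(x-1)[1-q^2(1-2p)]=(1-2p)(4-5p+2p^2)>3 .
\]
For the newcomer, this uses $xq\ge x-1$. Some rival of $\ell$ uses level $3$, so we may assume that bidder 2 does. She faces at least three types at levels $2$--$3$, by Lemma \ref{l:crowd}. In case (I) they all belong to $\ell$, and the benefit to her type $x-2$ of moving to level $1$ is at least $3q(1-3p)>2$. In case (II), $W_2^1=q^2$ and $W_2^3\le q(1-2p)^2$, so the benefit to her type $x-1$ is at least $q(1-2p)(3-4p)>2$. Both are impossible.

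\emph{Step 4: $S\in\{11,12\}$.} Here $H_0=x$, while $H_1=x(x-1)/S$ in case (I) and $H_1=x^3/S^2$ in case (II). The state after level $2$ is row 1, 2, 5 or 9 of Table \ref{t:states}. No interval in the table contains $0$, so the next level is never the bid of zero. The ratio $\rho_i$ of each of its users is a product of one fraction $(c_j-d_j)/c_j$ for each other user $j$, where $c_j$ is $j$'s current count and $d_j\ge1$ is her number of types at that level. Comparing such products with the intervals gives the following.
\begin{itemize}
\item \emph{Rows 1 and 13.} No available product lies in any interval. In row 1 they are multiples of $1/10$. In row 13 the largest are $1$, $8/9$ and $64/81$.

\item \emph{Rows 3, 6 and 10.} The interval for the users of level $1$ lies strictly between the largest available fraction and $1$. With them excluded, bidder 1 needs a multiple of $1/c_\ell$, and her interval contains none. Bidder $\ell$ cannot be alone.

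\item \emph{Rows 2 and 5.} Bidder 1 can only be alone. Without her, bidders 2 and 3 (row 2) or bidder $\ell$ (row 5) have no available product, and the remaining bidder cannot be alone. So bidder 1 is alone. Then (\ref{e:T1}), together with (\ref{e:T2}) for bidder 2, leaves rows 3--4 and 6--7 respectively.

\item \emph{Rows 4, 7 and 11.} Bidder $\ell$ can only be alone and bidder 1 cannot be, so $\ell$ is alone. In row 4, (\ref{e:T1}) forces $c_\ell^4\le8$ and so $H_4<4.482$, whereas (\ref{e:T2}) for bidder 2 requires $H_4>4.486$. In rows 7 and 11, the same two inequalities leave only rows 8 and 12.

\item \emph{Rows 8 and 12.} Bidders 1 and $\ell$ must place two types each. Then $H_5<1.9$, whereas (\ref{e:T2}) for bidder 2 requires $H_5>2.3$.

\item \emph{Row 9.} Bidder 1 and any newcomer can only be alone. If bidder 1 is, (\ref{e:T1}) and (\ref{e:T2}) for bidder 2 leave rows 10--11. If a newcomer is, (\ref{e:T1}) and (\ref{e:T2}) for bidder 1 leave row 14. Otherwise $\ell$ has no available product, and bidders 2 and 3 place one type each. This is row 13.

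\item \emph{Row 14.} Bidder $\ell$ has no available product, and bidder 5 cannot be alone. So bidder 2 or 3 uses the level, with ratio $9/10$. They must place one type each with nobody else, which is row 15.

\item \emph{Row 15.} Bidder 1 can only be alone. Without her, the largest products are $1$, $8/9$, $64/81$, $7/9$ and $512/729$. This excludes bidders 2 and 3, so bidders 4 and 5 place two types each. Then $H_5<2.72$, whereas (\ref{e:T2}) for bidder 1 requires $H_5>3$. So bidder 1 is alone at level $5$.
\end{itemize}

\emph{Step 5: the remaining branch.} We now have $S=11$, $B\ge6$ and counts $(a,9,9,9,9)$ after level $5$, with $H_5=aH_4/10$. By (\ref{e:T1}), $a\le7$. Hence $H_5<3.137$ and $B\le8$.

Suppose that $B\le7$. Type $8$ of each of bidders 2--5 would earn $\frac89H_4-(B-4)>0$ at level $4$, so it does not bid zero. All four therefore use level $6$. For bidder 4, this gives
\[
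\rho_4H_5\le(8/9)^3H_5<2.21<H_2-\tfrac98\cdot4,
\]
contradicting (\ref{e:T3}).

Suppose that $B=8$. Then (\ref{e:T1}) gives $a=7$ and $2\le H_6\le H_5-1$, so $H_6/H_5\in[.637,.682]$. By (\ref{e:T4}), there is no newcomer at level $6$. If bidder 1 used it, (\ref{e:T3}) would give $H_6\le\frac67(H_5-1)<2$. So $H_6/H_5$ is a product of fractions with denominator $9$. The only such product in the interval is the single fraction $6/9$. One of bidders 2--5 is thus alone at level $6$, with $\rho_iH_5=H_5>3$. But the upper bound in (\ref{e:T3}) is below $2.8$ for each of them. This exhausts the cases.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:unif}(c)]
With ties and $(x,n)=(8,2)$, let both bidders submit $0,0,0,0,1,1,2,3,3$ at the values $0,\dots,8$. The bids $0,\dots,4$ win with probabilities $\frac29,\frac59,\frac{13}{18},\frac89,1$. The successive differences are $\frac13,\frac16,\frac16,\frac19$, so the successive raises break even at the values $3,6,6,9$. Every type therefore bids optimally.

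Without ties and with $(x,n)=(9,4)$, use the strategies in Table \ref{t:ex}. The winning probabilities there follow from (\ref{e:W}). Substituting them shows that $\beta_i(v)$ is the unique maximiser of $vW_i(b)-b$ for every $i$ and $v$.
\end{proof}

\textbf{Preliminaries for Propositions \ref{p:het} and \ref{p:iid}.} If either proposition fails, there is a sequence of auctions with $\eta\to0$ in which each $P_i$ is an $\eta$-discretisation of $f_i$ and there is a pure $\eta$-equilibrium. Passing to a subsequence, we fix the tie-breaking rule and assume that $B/S\to T$. Put $\theta=0$ without ties and $\theta=1/2$ with ties. All statements below refer to sufficiently late terms of the sequence. Error terms are uniform over bidders and do not depend on $n$. In particular, every $SP_i(v)$ lies between two positive constants.

Let $F_i$ be the distribution function of $f_i$, and define
\begin{gather*}
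G_i(b)=\mathbb P(\beta_i<b),\qquad \mu_i(b)=\mathbb P(\beta_i=b),\qquad z_i(b)=F_i^{-1}(G_i(b)),\\
G(b)=\prod_jG_j(b),\qquad Q_i(b)=\prod_{j\ne i}G_j(b).
\end{gather*}
Under either rule,
\begin{equation}\label{e:sand}
Q_i(b)\le W_i(b)\le\tfrac12\,[Q_i(b)+Q_i(b+1)] .
\end{equation}

\begin{lemma}\label{l:bounds}
For each $s>0$ there is an integer $K$ such that the following hold.
\begin{enumerate}
\item[(i)] For $b\ge sS$, at most $K$ types in total bid $b$, and $G(b)\ge1/K$.
\item[(ii)] Any $K$ consecutive integers in $[sS,B]$ include a bid that is used.
\item[(iii)] If type $v$ of $i$ bids $b\ge sS$, then $v/S=z_i(b)+o(1)$.
\end{enumerate}
Moreover, along a subsequence, $G(\lceil tS\rceil)$ converges to a positive, locally Lipschitz function $\bar G(t)$ of $t>0$, uniformly on each $[s,\infty)$. We have $\bar G(0+)=0$, $T>0$ and $\bar G(T)=1$.
\end{lemma}

\begin{proof}
(i) Let $j$ use $b\ge sS$. Some rival $j'$ uses $b-1$ or $b$, since otherwise $j$ could save one unit at no loss. Let $i$ be either $j$ or $j'$, and let $v$ be a type of $i$ that bids $b-1$ or $b$. Comparing its bid with $0$ and with $b+1$, and using (\ref{e:sand}), we get
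\[
vQ_i(b+1)\ge b-2,\qquad v[Q_i(b+1)-Q_i(b)]\le6 .
\]
Therefore
\[
1-\frac6{b-2}\le\frac{Q_i(b)}{Q_i(b+1)}=\prod_{w\ne i}\left(1-\frac{\mu_w(b)}{G_w(b+1)}\right)\le\exp\Big(-\sum_{w\ne i}\mu_w(b)\Big).
\]
Using both choices of $i$ gives $\sum_w\mu_w(b)=O(1/S)$, which bounds the number of types at $b$. Also $G(b+1)\ge Q_j(b+1)Q_{j'}(b+1)\ge(b-2)^2/S^2$, so $G(b)\ge s^2-o(1)$. If $b$ is not used, then $G(b)$ equals its value at the next used bid, or $1$ if there is none.

(ii) Suppose that $b\ge sS$ is used but $b-1,\dots,b-L$ are not. Dropping from $b$ to $b-L$ saves $L$ and loses at most $S\sum_w\mu_w(b)=O(1)$. So $L$ is bounded.

(iii) By Lemma \ref{l:mono}, the types of $i$ below $v-o(S)$ bid at most $b$, and those above $v+o(S)$ bid at least $b$. Hence $G_i(b)-o(1)\le F_i(v/S)\le G_i(b+1)+o(1)$. The claim follows from (i), since $F_i^{-1}$ is Lipschitz.

By (i), $G(b+1)-G(b)=O(1/S)$ for $b\ge sS$. The Arzel\`a--Ascoli theorem, applied to linear interpolations, and a diagonal argument then give $\bar G$.

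Suppose that $\bar G(0+)=2c>0$. Choose $a>0$ such that $\mathbb P(v_i<aS)\le c/2$ for $i=1,2$. Let $0<s<ac/8$ and $b=\lceil sS\rceil$, so that $G_i(b)\ge G(b)\ge c$. With probability at least $c/4$, everyone bids less than $b$ and $v_1,v_2\ge aS$. One of these two bidders loses on a part of this event that has probability at least $c/8$. By raising all her bids below $b$ to $b$, she gains at least $aSc/8-b$ in expectation. This tends to infinity, a contradiction. So $\bar G(0+)=0$. Since $\bar G=1$ on $(T,\infty)$, we get $T>0$ and $\bar G(T)=1$.
\end{proof}

Now fix $t\in(0,T)$, put $b=\lceil tS\rceil$, and take $K$ from Lemma \ref{l:bounds} with $s=t/2$. Let $d_j(k)$ be the number of types of $j$ that bid $b+k$. Define the weakly increasing sequence $N_j(k)\in\frac12\mathbb Z$ by
\begin{equation}\label{e:N}
N_j(0)=0,\qquad N_j(k+1)-N_j(k)=(1-\theta)d_j(k)+\theta d_j(k+1).
\end{equation}
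The probability $W_i(b+k)$ equals $Q_i(b+k)$ without ties and $\int_0^1\prod_{j\ne i}[G_j(b+k)+\tau\mu_j(b+k)]\,d\tau$ with ties. For fixed $k$, Lemma \ref{l:bounds}(i) lets us expand either product as
\[
W_i(b+k)=Q_i(b)\Big[1+\sum_{j\ne i}\frac{G_j(b+k)-G_j(b)+\theta\mu_j(b+k)}{G_j(b)}\Big]+O(S^{-2}).
\]
By parts (i) and (iii) of that lemma, a type of $j$ that bids within a fixed distance of $b$ has value $S(z_j(b)+o(1))$ and probability $(f_j(z_j(b))+o(1))/S$. So for fixed $k$ and $l$, a type of $i$ that moves from its bid $b+k$ to $b+l$ gains
\begin{equation}\label{e:gain}
z_i(b)Q_i(b)\sum_{j\ne i}\frac{f_j(z_j(b))}{G_j(b)}\,[N_j(l)-N_j(k)]-(l-k)+o(1).
\end{equation}

\begin{proof}[Proof of Proposition \ref{p:het}]
Here $n$ is fixed. As in Lemma \ref{l:bounds}, we may assume that each $G_i(\lceil tS\rceil)$ converges, uniformly on each $[s,\infty)$, to a positive, weakly increasing, locally Lipschitz function $\bar G_i(t)$. Define the following functions of $t$:
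\[
\bar z_i=F_i^{-1}(\bar G_i),\quad \bar Q_i=\frac{\bar G}{\bar G_i},\quad \bar f_i=f_i(\bar z_i),\quad \gamma_i=\frac{F_i(\bar z_i)}{\bar z_i},\quad h_i=\frac{\bar f_i}{\bar G_i},\quad \kappa_i=\frac1{\bar z_i\bar Q_i}=\frac{\gamma_i}{\bar G}.
\]
Since $F_i(z)/z=\int_0^1f_i(\tau z)\,d\tau$ and $\bar z_i$ is monotone, both $\gamma_i$ and $\bar f_i$ have bounded variation on $(0,T)$. Both lie between positive constants.

\emph{Step 1: local patterns.} Fix $t\in(0,T)$. Given sequences $d_j\colon\mathbb Z\to\{0,\dots,K\}$ for $j=1,\dots,n$, define $N_j$ by (\ref{e:N}) and put
\[
\phi_i(k)=\sum_{j\ne i}h_jN_j(k)-\kappa_ik .
\]
Call $(d_j)$ a \emph{pattern} if any $K$ consecutive integers include a $k$ with $\sum_jd_j(k)>0$, and if $k$ maximises $\phi_i$ over $\mathbb Z$ whenever $d_i(k)>0$. Call $i$ \emph{active} if $d_i$ is not identically zero. Every pattern has an active bidder, and translates and pointwise limits of patterns are patterns.

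Along a further subsequence (depending on $t$), each of the actual counts $d_j(k)$ is eventually constant. By Lemma \ref{l:bounds} and (\ref{e:gain}), the limit is a pattern. Let $A_0$ be its set of active bidders. Each $i\in A_0$ has a type $S(\bar z_i(t)+o(1))$ that bids $tS+O(1)$. Comparing this bid with $\lceil t'S\rceil$ and using (\ref{e:sand}), we find that
\begin{equation}\label{e:opt}
t\ \text{ maximises }\ t'\mapsto\bar z_i(t)\bar Q_i(t')-t'\ \text{ over }t'>0,\qquad\text{for each }i\in A_0 .
\end{equation}

\emph{Step 2: rational rates.} Among the patterns whose active bidders lie in $A_0$, choose one whose active set $A$ is minimal.\footnote{This is a simple form of the standard passage to a uniformly recurrent sequence; see \citet{Fu}. The linear system that follows is the usual system of first-order conditions for the active bidders in a continuous all-pay auction, as in \citet{PR}. What the grid adds is that its solution must be rational.} For each $i\in A$, the runs of zeros in $d_i$ have bounded length. Otherwise, translating the centres of longer and longer runs to the origin and taking a limit would give a pattern with a smaller active set.

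Every integer is therefore within a bounded distance of a maximiser of $\phi_i$. The increments of $\phi_i$ take finitely many values, so $\phi_i$ itself takes finitely many values. Hence there are $k<l$ with $\phi_i(k)=\phi_i(l)$ for all $i\in A$ at once. The numbers $r_j=[N_j(l)-N_j(k)]/(l-k)$ are rational, and
\[
\sum_{j\in A\setminus\{i\}}h_jr_j=\kappa_i\qquad\text{for all }i\in A .
\]
As $\kappa_i>0$, we have $|A|\ge2$. Solving the system shows that $r_j=R_{A,j}(t)$ for $j\in A$, where
\[
R_{A,j}=\frac{\Gamma_A-\gamma_j}{\bar f_j\,\bar Q_j},\qquad \Gamma_A=\frac1{|A|-1}\sum_{i\in A}\gamma_i .
\]
Choose $j\in A$ with the smallest $\gamma_j(t)$, so that $\Gamma_A(t)-\gamma_j(t)\ge\gamma_j(t)/(n-1)$. We have now attached to every $t\in(0,T)$ a pair $(A,j)$ for which $R_{A,j}(t)$ is rational.

\emph{Step 3: a contradiction.} There are finitely many functions $R_{A,j}$, each defined on all of $(0,T)$. They have countably many level sets with rational values, and each level set has countably many isolated points. Discard all these points. Discard also the null set on which some $\bar G_i$, $\gamma_i$ or $\bar f_i$ is not differentiable.

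At any remaining $t$, the attached function $R_{A,j}$ is differentiable, and $t$ is a limit point of the level set that contains it. Hence $R_{A,j}'(t)=0$. Logarithmic differentiation gives, at $t$,
\[
\frac{\bar Q_j'}{\bar Q_j}=\frac{\Gamma_A'-\gamma_j'}{\Gamma_A-\gamma_j}-\frac{\bar f_j'}{\bar f_j}\le C\psi,\qquad\text{where }\ \psi=\sum_{i=1}^n\big(|\gamma_i'|+|\bar f_i'|\big)
\]
and $C$ does not depend on $t$. By bounded variation, $\psi$ is integrable on $(0,T)$.

Take $i\in A\setminus\{j\}$. The first-order conditions for (\ref{e:opt}) give $\bar Q_i'/\bar Q_i=\gamma_i/\bar G$ and $\bar Q_j'/\bar Q_j=\gamma_j/\bar G$. Since every $\bar G_w$ is weakly increasing,
\[
\frac{\bar G'}{\bar G}=\sum_w\frac{\bar G_w'}{\bar G_w}\le\frac{\bar Q_i'}{\bar Q_i}+\frac{\bar Q_j'}{\bar Q_j}=\Big(1+\frac{\gamma_i}{\gamma_j}\Big)\frac{\bar Q_j'}{\bar Q_j}\le C'\psi ,
\]
with $C'$ independent of $t$. So $(\log\bar G)'\le C'\psi$ almost everywhere. As $\log\bar G$ is locally Lipschitz and $\bar G(T)=1$, we obtain $\bar G(t)\ge\exp(-C'\int_0^T\psi)>0$ for all $t>0$. This contradicts $\bar G(0+)=0$.
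\end{proof}

\begin{proof}[Proof of Proposition \ref{p:iid}]
Now $f_i=f$ for every $i$. By Proposition \ref{p:het}, we may assume that $n\to\infty$ along the sequence.

\emph{Step 1: $\bar G(t)\le t$ for all $t>0$.} Fix $s>0$. Since $G(\lceil sS\rceil)\ge1/K$, some bidder $i$ has $G_i(\lceil sS\rceil)\ge K^{-1/n}\to1$. She has a type $S-o(S)$ that bids less than $\lceil sS\rceil$, and so earns at most $SQ_i(\lceil sS\rceil)=S(\bar G(s)+o(1))$. By bidding $\lceil tS\rceil$, it would earn at least $S(\bar G(t)-t-o(1))$. Hence $\bar G(t)-t\le\bar G(s)$. Now let $s\to0$.

\emph{Step 2: for fixed $s>0$, every type that bids at least $sS$ is $S-o(S)$.} Let type $v$ of $j$ bid $b\ge sS$. Let $b^*$ be her highest bid, submitted by type $w$. Then $G_j(b^*+1)=1$, so $w=S-o(S)$ by Lemma \ref{l:bounds}. Type $w$ earns at most $SG(b^*+1)-b^*$, which is at most $o(S)$ by Step 1 and uniform convergence. By bidding $b$, it would earn at least $(w-v)W_j(b)-\eta$. Since $W_j(b)\ge(b-1)/S\ge s-o(1)$, it follows that $v\ge S-o(S)$.

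\emph{Step 3: an irrational rate.} The function $\bar G$ is continuous, with $\bar G(0+)=0$ and $\bar G(T)=1$. We can thus choose $t\in(0,T)$ such that $\lambda=f(1)\bar G(t)$ is irrational. Put $b=\lceil tS\rceil$, with $K$ as in (\ref{e:gain}). By Step 2 and Lemma \ref{l:bounds}, anyone who bids within a fixed distance of $b$ has $z_j(b)\to1$ and $G_j(b)\to1$. So (\ref{e:gain}) becomes
\begin{equation}\label{e:gain2}
\lambda\sum_{j\ne i}[N_j(l)-N_j(k)]-(l-k)+o(1).
\end{equation}
Let
\[
\sigma=\min\{|\lambda a-g|:\ a\in\tfrac12\mathbb Z\cap[0,K],\ g\in\{1,\dots,K\}\}>0,
\]
and fix an integer $M$ with $M\sigma>\lambda K+1$. Let $b+k_0<\dots<b+k_M$ be the first $M+1$ used bids from $b$ upwards. By Lemma \ref{l:bounds}(ii), consecutive ones differ by at most $K$, and $k_M\le(M+1)K$.

No bidder uses two of these bids. If one did, applying (\ref{e:gain2}) in both directions would give $\lambda a-g=o(1)$ for bounded $a\in\frac12\mathbb Z$ and a bounded integer $g\ge1$. This is impossible, as $\lambda$ is irrational.

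Put $\Phi(k)=\lambda\sum_jN_j(k)-k$. A user of $b+k_{r+1}$ gains at most $\eta$ by moving to $b+k_r$, and her own $N_i$ is weakly increasing. So $\Phi(k_{r+1})-\Phi(k_r)\ge-o(1)$. By (\ref{e:N}), this difference is one of the numbers $\lambda a-g$ in the definition of $\sigma$. It is therefore at least $\sigma$.

Finally, let $i$ use $b+k_0$. She uses none of the other $M$ bids, so $N_i(k_M)-N_i(k_0)\le K$. By (\ref{e:gain2}), moving to $b+k_M$ gains her at least $M\sigma-\lambda K-o(1)>\eta$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:lim}]
(a) This is a routine rounding argument. Take a mixed equilibrium of the finite game, and let each type submit the lowest bid in its support. By the argument for Lemma \ref{l:mono}, no bid in the support of a type exceeds a bid in the support of a higher type of the same bidder. So for each $b$, at most one type of each bidder has a support containing both a bid below $b$ and a bid of at least $b$. The rounding thus raises each bid distribution function by between $0$ and $P^*=\max_{i,v}P_i(v)$.

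A bidder's chance of winning is a weakly decreasing function of each rival's bid, with values in $[0,1]$. Rounding her rivals one at a time, we see that each $W_i(b)$ rises by between $0$ and $(n-1)P^*$. Each chosen bid was optimal beforehand, so no deviation now gains more than $(n-1)xP^*$.

(b) For $b=1,\dots,x-1$, let $y_b=\log\frac{b+1}b\big/\log\frac x{x-1}\ge1$ and $m_b=\lceil y_b\rceil$. Define $p_b$ by $(1-p_b)^{m_b}=b/(b+1)$. Since $y_b\le m_b\le2y_b$, we have $1/(2x)\le p_b\le1/x$. Form a group of $m_b$ bidders with density $1+a_b(2z-1)$, where $a_b=(Sp_b-1)S/x$. Then $|a_b|\le1/2$, and each of them has value $x$ with probability $p_b$. Let them bid $b$ at value $x$, and $0$ otherwise.

For $1\le b'\le x$, the probability that all bids are below $b'$ is $\prod_{b=b'}^{x-1}b/(b+1)=b'/x$. A member of group $b$ who bids $b'$ therefore wins with probability $b'/[x(1-p_b)]$ if $0\le b'\le b$, and $b'/x$ if $b<b'\le x$. Her type $x$ earns $b'p_b/(1-p_b)$ in the first range and $0$ in the second, so $b$ is optimal. Every other type has $v\le x-1\le x(1-p_b)$ and cannot earn more than $0$. The profile is thus a pure equilibrium.
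\end{proof}

\end{document}
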